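# EVERY EQUIVARIANT FRAME WIDENS THE GENERALIZATION REGIME OF A GAUSSIAN RANDOM-FEATURE DENOISER: THE SHARP EXPONENT FOR FREE PERMUTATION ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging a denoiser over a symmetry group can lengthen the period of training in which it generalizes. Canonicalization and frame averaging give the same equivariance more cheaply, so we ask how much of this gain they must retain. We study wide random-feature denoisers with an odd activation, trained on high-dimensional Gaussian samples at a fixed noise variance $\Delta$. A finite group $G$ permutes the coordinates freely, and the regime is measured by test score error at a small threshold. Every weighted frame chosen before training widens the regime by a factor between $c|G|^{\kappa}$ and $|G|$, where

$$\kappa=\frac{3-\sqrt{9-8\Delta}}{2}.$$

Full averaging attains the upper bound, and an explicit frame attains the lower exponent as $|G|\to\infty$. For canonicalizations the sharp lower exponent is $\Delta$, which exceeds $\kappa$. We also find the sharp exponent for frames with $|G|^\theta$ equally weighted views. It is not monotone in $\theta$.

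## 1 INTRODUCTION

A diffusion model trained on finitely many samples first approaches the population score and later overfits (Bonnaire et al., 2025; Latourelle-Vigeant et al., 2026). The interval between these events is its *generalization regime*.

Anonymous (2026) propose that symmetry widens this regime by *selective delay*. They compare a random-feature denoiser with its average over a group $G$, and show that averaging can slow one block of parameters more than another. Their exact example uses designed weights and the population loss, and its gain is at most $|G|$. They leave open the connection with generalization error. Their comparison also changes two things at once: the model becomes equivariant, and it averages $|G|$ views of its input. A canonicalization is equivariant with a single view. How much delay does equivariance force, and can another way of weighting views do better than averaging?

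The answer depends on how the choice of views responds to noise. To overfit a sample, the network must store a correction in the views that it selects for noisy versions of that sample. The less predictable those views are, the slower this is. An equivariant rule uses every view equally on average, and Gaussian hypercontractivity limits how predictable such a rule can be.

**Contributions.** We work at a fixed diffusion time, with Gaussian data and weights, a bounded odd Lipschitz activation, and a group that permutes the $d$ coordinates freely. The sample size satisfies $d^{1+\delta}\le n\le d^{3/2-\delta}$ and the width is at least $d^3$. We let $d\to\infty$ first. Statements about sharp exponents then let $|G|\to\infty$.

1. We derive the test-error curve of gradient flow for every weighting of the views fixed in advance, with no continuity assumption. It covers both the full score and the projected target of Anonymous (2026).
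2. We prove that every equivariant weighting widens the regime by at least $c|G|^\kappa$, and that no weighting widens it by more than $|G|$. A suitable canonicalization attains the factor $|G|$ in the limit.
3. We determine the least gain among frames with $|G|^\theta$ equally weighted views, up to $|G|^{o(1)}$. This proves that $\kappa$ is optimal, and that for large groups more views can give a shorter regime.

**Organization.** Section 2 discusses earlier work. Sections 3 and 4 define frames and the models. Section 5 states the results, Section 6 evaluates the exponents, and Section 7 concludes. All proofs are in the appendices.

## 2 RELATED WORK

**Diffusion learning dynamics.** Bonnaire et al. (2025) identify an overfitting time linear in $n$, using the random-feature model of George et al. (2026). Urfin et al. (2026) relate the two time scales to the kernel spectrum. The closest rigorous analysis is that of Latourelle-Vigeant et al. (2026), for inner-product kernels without symmetry and $n\asymp d$. Extending El Karoui (2010), they reduce the kernel to a linear part plus an average over the noise around each sample. Lemma B.1 adapts this idea. With a frame, that average becomes an operator with a nontrivial spectrum, which we optimize over all frames.

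**Frames and invariant features.** Frame averaging is due to Puny et al. (2022), and learned canonicalization is studied by Kaba et al. (2023). Dym et al. (2024) formalize weighted frames and prove obstructions to continuity. Mei et al. (2021) quantify the statistical gain of full averaging in random-feature models. Tahmasebi & Jegelka (2025) and Sverdlov et al. (2026) study generalization bounds for canonicalization. These results do not concern the time at which denoising overfits. Zhou et al. (2026) canonicalize clean samples before adding noise. That procedure is outside our setting, where the denoiser symmetrizes its own noisy input.

**Noise stability.** Our lower bounds use the inequality of Nelson (1973). The exponent $\tanh t$ in Theorem 5.3 is the familiar noise-stability exponent of a partition into many equal parts (Khot et al., 2007). Matching hypercontractivity with a construction that uses two Gaussian thresholds follows the pattern of near-neighbor trade-offs (Andoni et al., 2017). Ordinary noise stability does not give the sharp answer here, because it controls only the mean overfitting rate. The exponent $\kappa$ comes from a fractional moment.

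## 3 PRELIMINARIES

**Notations.** Fix a diffusion time $t>0$ and write $r=e^{-t}$ and $\Delta=1-r^2$. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_{\mathrm F}$. Other Hilbert norms and operator norms are written $\|\cdot\|$.

### 3.1 DIFFUSION DENOISING

Let $X,\xi\sim\mathcal N(0,I_d)$ be independent, and let $Z=rX+\sqrt\Delta\,\xi$. Denoising score matching regresses $-\xi/\sqrt\Delta$ on $Z$. Since $Z$ is standard Gaussian, its score is $z\mapsto-z$.

We use Gaussian hypercontractivity in its two-function form (Nelson, 1973; O'Donnell, 2014, Chapter 11). If $P,Q>1$ and $(P-1)(Q-1)\ge r^2$, then

$$\mathbb E|f_1(X)f_2(Z)|\le\big(\mathbb E|f_1(X)|^P\big)^{1/P}\big(\mathbb E|f_2(Z)|^Q\big)^{1/Q}.\tag{1}$$

### 3.2 GROUP ACTIONS AND FRAMES

Let $G$ be any finite group of order $m\ge2$, acting on $\mathbb R^d$ by $d/m$ copies of its regular representation. Thus each $g\ne e$ is a permutation matrix with trace zero. The projector onto the fixed vectors is $P_G=m^{-1}\sum_g g$.

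A *weighting* is a family of Borel functions $\omega_g:\mathbb R^d\to[0,1]$ with $\sum_{g\in G}\omega_g=1$. It is a *frame* if

$$\omega_g(hz)=\omega_{gh}(z)\qquad\text{for all }g,h\in G\text{ and almost every }z.\tag{2}$$

For a frame, all the variables $\omega_g(Z)$ have the same law, so $\mathbb E\omega_g(Z)=1/m$. An *$N$-view frame* takes values in $\{0,1/N\}$. A *canonicalization* is a one-view frame.

The *top-$N$ frame* gives weight $1/N$ to the $N$ elements $g$ for which the first coordinate $(gz)_1$ is largest. Ties have probability zero and are broken arbitrarily.

## 4 PROBLEM SETUP

### 4.1 MATCHED MODELS

Let $\phi(z)=\sigma(Wz/\sqrt d)$, where $W\in\mathbb R^{p\times d}$ is frozen. Choose $\Pi\in\{I_d,P_G\}$ and put $q=\operatorname{rank}\Pi\ge d/m$. A weighting defines the predictor

$$\widehat s_A(z)=p^{-1/2}\,\Pi\sum_{g\in G}\omega_g(z)\,g^\top A\,\phi(gz),\qquad A\in\mathbb R^{d\times p}.\tag{3}$$

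If $\omega$ is a frame, then $\widehat s_A(hz)=h\widehat s_A(z)$ almost everywhere. The *base* model has $\omega_e=1$, which is not a frame. The *averaged* model has $\omega_g=1/m$. For $\Pi=P_G$, their training trajectories are those of Base-RFM and Avg-RFM in Anonymous (2026).

### 4.2 TARGET AND LOSS

Given clean samples $x^1,\dots,x^n$, we run $\dot A=-\nabla\mathcal L(A)$ from $A(0)=0$, where

$$\mathcal L(A)=\frac{\Delta d}{n}\sum_{i=1}^n\mathbb E_\xi\Big|\widehat s_A(rx^i+\sqrt\Delta\,\xi)+\Pi\xi/\sqrt\Delta\Big|^2.\tag{4}$$

**Assumptions.** The following hold throughout.

- The samples and the rows of $W$ are independent $\mathcal N(0,I_d)$ vectors.
- The activation $\sigma$ is odd, bounded and Lipschitz. Its coefficients $a_j$ in the orthonormal Hermite basis satisfy $a_1\ne0$. An example is $\tanh$.
- For some $\delta\in(0,1/4)$, we have $d^{1+\delta}\le n\le d^{3/2-\delta}$ and $p\ge d^3$.
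- The weighting may depend on $d$ and $t$, but not on the samples or on $W$.

Limits in probability take $d\to\infty$ with $t,\sigma,G,\delta$ fixed. Since $\sigma$ is not linear, the constant $v=\sum_{j\ge3}a_j^2r^{2j}$ is positive.

## 5 MAIN RESULTS

We first reduce the training dynamics to a scalar equation. We then bound its crossing time over all frames, and finally over frames with a given number of views.

### 5.1 DYNAMICS AND THE GENERALIZATION REGIME

The relative test error at training time $\tau$ is

$$\mathcal E(\tau)=q^{-1}\,\mathbb E_Z\big|\widehat s_{A(\tau)}(Z)+\Pi Z\big|^2,\qquad\mathcal E(0)=1,$$

where $Z$ is independent of the training set. Fix a threshold $0<\rho\le r^2/2$ and define

$$\tau_{\rm gen}=\inf\{\tau:\mathcal E(\tau)\le\rho^2\},\qquad\tau_{\rm mem}=\inf\{\tau\ge2\tau_{\rm gen}:\mathcal E(\tau)>\rho^2\},\qquad\bar W_\omega=\frac{\tau_{\rm mem}}{\tau_{\rm gen}}.$$

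The factor $2$ only excludes fluctuations around the first crossing. These times use test error, whereas those of Anonymous (2026) use parameter error on two feature blocks. The time $\tau_{\rm mem}$ marks overfitting. It does not assert that a sampler copies training points.

The relevant operator describes corrections stored separately for each sample and view. For $\alpha=(\alpha_g)_{g\in G}$ with $\|\alpha\|^2=\sum_g\mathbb E\alpha_g(X)^2<\infty$, set

$$T\alpha=\sum_g\alpha_g(X)\,\omega_g(Z)\in L^2(X,\xi),\qquad B=TT^*.\tag{5}$$

Let $\Lambda$ be a random variable whose law is the spectral measure of $B$ at the constant function $1$. Define

$$F(s)=1-\mathbb Ee^{-s\Lambda},\qquad\beta(s)=1+\sum_{j\ge1}r^{2j}F^{*j}(s).\tag{6}$$

Here $F^{*j}$ is the distribution function of a sum of $j$ independent variables with distribution function $F$. The function $\beta$ increases continuously and strictly from $1$ to $1/\Delta$ (Appendix A). Define $s_\omega$ by $\beta(s_\omega)=1+\rho$, and define the *gain*

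$$\Gamma(\omega)=s_\omega/s_{\rm base}.$$

**Theorem 5.1** (Learning curve, proof in Appendix B). *Under the assumptions of Section 4.2, put $s=2\Delta vd\tau/n$. For every sequence of weightings and every fixed $S$,*

$$\sup_{0\le s\le S}\Big|\sqrt{\mathcal E(\tau)}-\big|\beta(s)-1-e^{-2\Delta a_1^2\tau}\big|\Big|=o_{\mathbb P}(1).\tag{7}$$

*Consequently, for $0<\rho\le r^2/2$,*

$$\tau_{\rm gen}=\frac{\log(1/\rho)}{2\Delta a_1^2}+o_{\mathbb P}(1),\qquad\tau_{\rm mem}=\frac{n\,(s_\omega+o_{\mathbb P}(1))}{2\Delta vd},\qquad\boxed{\frac{\bar W_\omega}{\bar W_{\rm base}}=\Gamma(\omega)+o_{\mathbb P}(1).}$$

*Remark* 5.2 (The delay is selective). To leading order, the weighting has no effect on the time needed to learn the score. It changes only the time at which the score is lost. The gain does not depend on the activation or on $\Pi$.

### 5.2 GENERAL FRAME CASE

Define

$$\kappa=\frac{3-\sqrt{9-8\Delta}}2.$$

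It satisfies $\tanh t<\kappa<\Delta$.

**Theorem 5.3** (Guaranteed and maximal widening, proof in Appendices C.1 and D.2). *Let $0<\rho\le r^2/2$. Every frame satisfies*

$$\boxed{\max\big\{m^{\tanh t},\ (\rho/2)^6\,m^{\kappa}\big\}\ \le\ \Gamma(\omega)\ \le\ m.}$$

*The upper bound holds for every weighting and is attained by full averaging. For each $G$, there are also canonicalizations with $\Gamma\to m$ as $d\to\infty$.*

*Remark* 5.4. The bound $m^{\tanh t}>1$ shows that every frame strictly widens the regime, even when $m=2$. The canonicalization that attains $m$ chooses its view through a rapidly oscillating invariant function. Diffusion noise then makes the view nearly uniform, much as in random data augmentation.

### 5.3 FRAMES WITH A GIVEN NUMBER OF VIEWS

Put $\theta_c=r^2\Delta/(1+3r^2)$ and

$$\kappa(\theta)=\begin{cases}\Delta+(1+2r^2)\theta-2r\sqrt{\Delta\theta(1-\theta)},&0\le\theta\le\theta_c,\\[2pt]\theta+(1-\theta)\tanh t,&\theta_c\le\theta\le1.\end{cases}\tag{8}$$

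**Theorem 5.5** (Sharp exponent for $N$ views, proof in Appendices C.2 and D.1). *Fix $t>0$, $0<\rho\le r^2/2$ and $\theta\in[0,1]$, and let $N=\lfloor m^\theta\rfloor$. As $m\to\infty$, uniformly in the group and in $d$,*

$$\boxed{\inf_{N\text{-view frames }\omega}\Gamma(\omega)=m^{\kappa(\theta)+o(1)}.}$$

*The top-$N$ frame attains this exponent.*

**Corollary 5.6** (Optimality, proof in Appendix D.1). *In the same limit, the infimum of $\Gamma$ over canonicalizations is $m^{\Delta+o(1)}$. The infimum over all frames, or over smooth frames, is $m^{\kappa+o(1)}$. The top-$N$ frame attains the exponent $\kappa$ at*

$$\theta_*=\frac{r^2\Delta}{r^2\Delta+(3-\kappa-\Delta)^2}\in(0,\theta_c).$$

*Remark* 5.7 (Why more views can shorten the regime). With one view, a sample must be stored in most of the views likely to be selected. With $N$ views, it suffices that a few of the selected views hold the correction, provided its amplitude is larger. For small $\theta$, the saving in the exponent is of order $\sqrt\theta$, while the larger amplitude costs only order $\theta$.

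## 6 VALUES OF THE EXPONENTS

The table evaluates the formulas above. It does not report simulations.

| Noise variance | $\tanh t$ | Least exponent, all frames | $\theta_*$ | Least exponent, one view | Full averaging |
|---|---|---|---|---|---|
| 0.1 | 0.053 | 0.068 | 0.011 | 0.1 | 1 |
| 0.5 | 0.333 | 0.382 | 0.053 | 0.5 | 1 |
| 0.9 | 0.818 | 0.829 | 0.053 | 0.9 | 1 |

At low noise, $\kappa=2\Delta/3+O(\Delta^2)$. Equivariance then guarantees only a small part of the exponent that full averaging provides.

## 7 CONCLUSION

In the Gaussian random-feature model with a free permutation action, every frame delays overfitting without delaying generalization. The least gain is $|G|^{\kappa+o(1)}$ and the greatest is $|G|$. Models with the same symmetry, features and data can therefore have very different generalization regimes. Our results do not cover learned frames or features, other group actions, groups growing with the dimension, or the samples produced by the reverse diffusion.

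## APPENDIX OVERVIEW

Appendix A studies the scalar equation. Appendix B shows that gradient flow follows it. Appendices C and D give the lower bounds and the matching constructions, and do not use Appendix B.

## A THE LIMIT EQUATION

Write $\pi_g(X)=\mathbb E[\omega_g(Z)\mid X]$. From (5),

$$(T^*f)_g=\mathbb E[\omega_g(Z)f\mid X],\qquad Bf=\sum_g\omega_g(Z)\,\mathbb E[\omega_g(Z)f\mid X].$$

Since $\sum_g\omega_g^2\le1$, Cauchy–Schwarz gives $0\preceq B\preceq I$. Reading the conditional expectations as integrals over $\xi$, the same formula defines a contraction on bounded Borel functions with the supremum norm.

The vector $\alpha_g\equiv1$ has squared norm $m$ and satisfies $T\alpha=1$. Hence $\langle1,(B+\lambda)^{-1}1\rangle\le m$ for every $\lambda>0$. It follows that

$$0<\Lambda\le1\ \text{a.s.},\qquad\mathbb E\Lambda^{-1}\le m,\qquad\mathbb E\Lambda=\sum_g\mathbb E\pi_g(X)^2\ge\frac1m.\tag{A.1}$$

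So $F$ is a continuous distribution function, with $F(s)\le s$ and $F'(s)\ge e^{-s}/m$. Each $F^{*j}$ is nondecreasing and at most $F^j$. Therefore, for $s\le s'$,

$$1+r^2F\le\beta\le\frac1{1-r^2F},\qquad\beta(s')-\beta(s)\ge\frac{r^2e^{-s'}}m(s'-s).\tag{A.2}$$

**Lemma A.1** (Differential form). *Let $\gamma(s)$ be the bounded function of $(X,\xi)$ that solves*

$$\gamma'=B\big(1+r^2\mathbb E\gamma-\gamma\big),\qquad\gamma(0)=0.$$

*Then $\beta=1+r^2\mathbb E\gamma$. On $[0,S]$, the supremum norms of $\gamma,\gamma',\gamma''$ are bounded by a constant depending only on $S$.*

*Proof.* The equation is affine, and its linear part has norm at most $2$ in the supremum norm. This gives existence and the bounds. Put $\tilde\beta=1+r^2\mathbb E\gamma$. Variation of constants gives $\gamma(s)=\int_0^s\tilde\beta(s-s')\,e^{-s'B}B1\,ds'$. Taking expectations,

$$\tilde\beta(s)=1+r^2\int_0^s\tilde\beta(s-s')\,dF(s').$$

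Since $r^2<1$, iteration gives the series (6). □

If $B1=\lambda1$, the solution is $\beta(s)=1+(r^2/\Delta)(1-e^{-\Delta\lambda s})$. The base model has $\lambda=1$ and the averaged model has $\lambda=1/m$. Thus

$$s_{\rm base}=-\Delta^{-1}\log(1-\rho\Delta/r^2)\le\log2<1,\qquad\Gamma({\rm avg})=m.\tag{A.3}$$

The inequality uses $\rho/r^2\le1/2$ and convexity of $-\log(1-x)$.

**Lemma A.2** (Comparison). *Every weighting satisfies $1\le1/\mathbb E\Lambda\le\Gamma(\omega)\le m$.*

*Proof.* An inequality between two distribution functions on $[0,S]$ passes to their convolution powers on $[0,S]$, and hence to $\beta$. Jensen's inequality gives $F(s)\le1-e^{-s\mathbb E\Lambda}$, so $s_\omega\ge s_{\rm base}/\mathbb E\Lambda$.

For $x>0$ and $0\le k\le1$, we have $e^{k(1-1/x)}\le1+k(x-1)$. Indeed, the left side is convex in $k$, and the inequality holds at $k=0$ and $k=1$. Apply it with $k=s/m$ and $x=1/(m\Lambda)$. Since $\mathbb Ex\le1$ by (A.1), we obtain $\mathbb Ee^{-s\Lambda}\le e^{-s/m}$ for $s\le m$. Thus $\beta\ge\beta_{\rm avg}$ on $[0,m]$. This interval contains $ms_{\rm base}$ by (A.3), so $s_\omega\le ms_{\rm base}$. □

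**Lemma A.3** (Cost of a correction).

1. *Some $\alpha$ satisfies $\|\alpha\|^2\le s_\omega$, $\|T\alpha\|\le1$ and $\mathbb E[T\alpha]\ge\rho/2$.*
2. *If any $\alpha$ satisfies $\|1-T\alpha\|\le1/4$, then $s_\omega\le16\|\alpha\|^2$.*

*Proof.* For the first claim, put $s=s_\omega$ and $\alpha=T^*\int_0^se^{-s'B}1\,ds'$. Then $T\alpha=(I-e^{-sB})1$ has norm at most $1$ and mean $F(s)$. Also,

$$\|\alpha\|^2=\mathbb E\big[(1-e^{-s\Lambda})^2/\Lambda\big]\le s.$$

By (A.2), $F(s)\ge\rho/(r^2(1+\rho))\ge\rho/2$.

For the second claim, $\|e^{-sB/2}T\|^2\le\sup_{\lambda\ge0}\lambda e^{-s\lambda}\le1/s$. Therefore

$$\sqrt{1-F(s)}=\|e^{-sB/2}1\|\le\tfrac14+\|\alpha\|/\sqrt s.$$

At $s=16\|\alpha\|^2$ this gives $F(s)\ge3/4$. By (A.2), $\beta(s)>1+\rho$. □

## B FROZEN-FEATURE DYNAMICS

In this appendix, constants depend only on $t,\sigma,m,\delta,S$, and never on the weighting. Put

$$\epsilon=d/n,\qquad u=2\Delta\tau,\qquad s=\epsilon vu,\qquad0\le u\le U=S/(\epsilon v).$$

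Dots now denote derivatives in $u$.

Let $\widehat{\mathbb E}$ average over a uniform index $i$ and the noise $\xi$, with $z=rx^i+\sqrt\Delta\,\xi$. Let $\mathcal H$ be the space of functions of $(i,\xi)$ with values in $\operatorname{Ran}\Pi$ and norm $\|f\|^2=q^{-1}\widehat{\mathbb E}|f|^2$. Let $\mathcal H_{\rm te}$ be the corresponding space for a fresh input $Z$.

The kernel

$$d\sum_{g,h}\omega_g(z)\omega_h(z')\,\frac{\phi(gz)^\top\phi(hz')}p\,\Pi g^\top h,$$

integrated over training inputs $z'$, defines operators $K:\mathcal H\to\mathcal H$ and $K_{\rm te}:\mathcal H\to\mathcal H_{\rm te}$. Let $y=-\Pi\xi/\sqrt\Delta$, and let $J(u)\in\mathcal H$ be the integral up to time $u$ of the training residual $y-\widehat s$. Differentiating (4) gives

$$\dot J=y-KJ,\qquad J(0)=0,\qquad\widehat s=K_{\rm te}J\ \text{ on test inputs}.\tag{B.1}$$

Since $K\succeq0$, we have $\|\dot J\|\le\|y\|=\Delta^{-1/2}$. Hence $\|J\|\le C/\epsilon$ on $[0,U]$.

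### B.1 KERNEL APPROXIMATION

Put $\ell=|z|/\sqrt d$. Let $a_j(\ell)$ be the Hermite coefficients of $\sigma(\ell\,\cdot)$, and let $a(z)=a_1(\ell)/\ell$. Since $\sigma$ is Lipschitz and $\sigma(0)=0$,

$$|a(z)|\le C,\qquad|a(z)-a_1|\le C|\ell-1|.\tag{B.2}$$

Give $\mathbb R^{d\times d}$ the norm $\|L\|^2=\|L\|_{\mathrm F}^2/q$, and define

$$(\Psi L)(z)=a(z)\sum_g\omega_g(z)L_gz,\qquad L_g=\Pi g^\top Lg.$$

We write $\Psi$ or $\Psi_{\rm te}$ according to whether the image is taken in $\mathcal H$ or $\mathcal H_{\rm te}$. On $\mathcal H$, let $\mathcal Bf=\sum_g\omega_g\,\mathbb E_\xi[\omega_gf]$, where the index $i$ is held fixed. As in Appendix A, $0\preceq\mathcal B\preceq I$.

**Lemma B.1.** *With $K_0=\Psi\Psi^*+\epsilon v\mathcal B$,*

$$\|K-K_0\|+\|K_{\rm te}-\Psi_{\rm te}\Psi^*\|=O_{\mathbb P}(\epsilon d^{-\delta}).$$

*Proof.* The norm of an integral operator is at most the $L^2$ norm of the pointwise operator norm of its kernel. Replacing $\phi^\top\phi/p$ by its expectation over $W$ therefore costs $O_{\mathbb P}(d/\sqrt p)=O_{\mathbb P}(d^{-1/2})$.

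Let $\varrho$ be the cosine of the angle between $z$ and $z'$. By Mehler's formula (Janson, 1997) and oddness, this expectation is

$$a(z)a(z')\frac{z^\top z'}d+k_3(z,z'),\qquad k_3=\sum_{j\ge3}a_j(\ell)a_j(\ell')\varrho^j.$$

The first term produces exactly $\Psi\Psi^*$ and $\Psi_{\rm te}\Psi^*$. Parseval and Cauchy–Schwarz give

$$|k_3|\le C|\varrho|^3,\qquad|k_3-v|\le C\big(|\ell-1|+|\ell'-1|+|\varrho-r^2|\big).\tag{B.3}$$

For the second bound, first replace $\ell,\ell'$ by $1$ using the Lipschitz property. The remaining function of $\varrho$ is bounded on $[-1,1]$ and differentiable at $r^2$, where it equals $v$.

Independent Gaussian inputs satisfy $\mathbb E\varrho^6\le15/d^3$. So the contribution of $k_3$ between distinct samples, or between training and test inputs, has norm $O_{\mathbb P}(d^{-1/2})$. Note that $d^{-1/2}\le\epsilon d^{-\delta}$.

Now let $z,z'$ be independent noisings of the same sample. The quadratic form $(gz)^\top hz'/d$ has mean $r^2\mathbf 1_{g=h}$, because nonidentity elements have trace zero. Its variance is $O(1/d)$, as is that of $\ell^2$. All fixed moments of a centered Gaussian quadratic form are controlled by its standard deviation (Janson, 1997). Using $|\ell-1|\le|\ell^2-1|$, $|\varrho-\varrho\ell\ell'|\le|1-\ell\ell'|$ and (B.3), we obtain

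$$\mathbb E\big|k_3(gz,hz')-v\mathbf 1_{g=h}\big|^6\le Cd^{-3}.$$

The terms $v\mathbf 1_{g=h}$ produce exactly $\epsilon v\mathcal B$. The remainder is block diagonal in $i$. Its norm is at most $\epsilon\max_iY_i$, where

$$Y_i^2=\sum_{g,h}\mathbb E_{\xi,\xi'}\big|k_3(gz,hz')-v\mathbf 1_{g=h}\big|^2.$$

Finally, $\mathbb E\max_iY_i^6\le Cn/d^3\le Cd^{-3/2}$, so $\max_iY_i=O_{\mathbb P}(d^{-1/4})$. □

### B.2 THE LINEAR COMPONENT

For a general weighting, $\Psi$ can have arbitrarily small singular values. We therefore work in a regularized norm. On $\mathbb R^{d\times d}\oplus\mathcal H$, define

$$\mathcal A(L,w)=\Psi L+\sqrt{\epsilon v}\,\mathcal B^{1/2}w,\qquad H=\mathcal A^*\mathcal A,\qquad\|D\|_\pm=\|(H+\epsilon)^{\pm1/2}D\|.$$

Then $K_0=\mathcal A\mathcal A^*$, the two norms are dual, and

$$\|\mathcal A^*f\|_-\le\|f\|,\qquad\|\Psi L\|^2+\epsilon\|L\|^2\le C\|(L,w)\|_+^2.\tag{B.4}$$

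Let $\psi(z)=(a(z)\omega_g(z)z)_{g\in G}\in\mathbb R^{md}$ and $\bar L=[L_g]_{g\in G}\in\mathbb R^{d\times md}$, so that $\Psi L=\bar L\psi$. Put $\Sigma=\mathbb E\psi\psi^\top$ and $\widehat\Sigma=\widehat{\mathbb E}\psi\psi^\top$, and define

$$\|L\|_\Sigma^2=q^{-1}\operatorname{Tr}\big(\bar L(\Sigma+\epsilon)\bar L^\top\big)\ \ge\ \|\Psi_{\rm te}L\|^2.$$

**Lemma B.2.** *On an event $\Omega$ with probability tending to one, $\|L\|_\Sigma\le C\sqrt{\log d}\,\|(L,w)\|_+$ for all $(L,w)$.*

*Proof.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It says that if $n$ independent matrices of size $k$ have mean $I$ and lie between $0$ and $RI$, then their average is at least $I/2$ except with probability $ke^{-n/(8R)}$.

Let $M_x=\mathbb E_\xi\psi\psi^\top$ for a clean sample $x$. Then $\operatorname{Tr}M_x\le C(|x|^2+d)$. Put $M'_x=M_x\mathbf 1\{|x|^2\le2d\}$ and $\Sigma'=\mathbb EM'_X$. The Gaussian tail bound shows that $\|\Sigma-\Sigma'\|$ is exponentially small in $d$, hence at most $\epsilon$ for large $d$.

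Take $\lambda=C_1\epsilon\log d$, which tends to zero. Apply the Chernoff bound to

$$(\Sigma'+\lambda)^{-1/2}(M'_{x^i}+\lambda)(\Sigma'+\lambda)^{-1/2}.$$

Here $R\le C_2d/\lambda$ with $C_2$ independent of $C_1$. The failure probability is at most $md^{1-C_1/(8C_2)}$, which tends to zero for large $C_1$. On the remaining event,

$$\Sigma+\epsilon\preceq\Sigma'+\lambda\preceq2(\widehat\Sigma+\lambda)\preceq2C_1\log d\,(\widehat\Sigma+\epsilon).$$

Now use $\|\bar L\|_{\mathrm F}^2\le m\|L\|_{\mathrm F}^2$ and (B.4). □

For a bounded scalar function $f(x,\xi)$, let $\iota f=rf(x^i,\xi)\,\Pi x^i\in\mathcal H$. Then $\mathcal B\iota=\iota B$ and $\Pi z=\iota1+\sqrt\Delta\,\Pi\xi$.

**Lemma B.3.** *For a deterministic bounded function $f$ and $c\in\mathbb R$, define*

$$\operatorname{err}(f,c)=\Psi^*(\iota f+c\,\Pi\xi)-a_1\big(r^2\mathbb Ef+c\sqrt\Delta\big)\Pi.$$

*Then*

$$\mathbb E\big[\mathbf 1_\Omega\|(\operatorname{err}(f,c),0)\|_-\big]\le C(\|f\|_\infty+|c|)\,d^{-\delta/2}\sqrt{\log d}.$$

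*Proof.* We may assume $\|f\|_\infty+|c|=1$. Put $V=rf\,\Pi x+c\,\Pi\xi$, so that $\langle\Psi^*V,L\rangle=q^{-1}\widehat{\mathbb E}[V^\top\bar L\psi]$. We treat its fluctuation and its mean separately.

*Fluctuation.* Let $\Xi=(\widehat{\mathbb E}-\mathbb E)[V\psi^\top](\Sigma+\epsilon)^{-1/2}$. Replacing $\widehat{\mathbb E}$ by $\mathbb E$ changes the inner product by at most $q^{-1/2}\|\Xi\|_{\mathrm F}\|L\|_\Sigma$. Independence of the samples and Cauchy–Schwarz give

$$\mathbb E\|\Xi\|_{\mathrm F}^2\le\frac1n\,\mathbb E_X\Big[\mathbb E_\xi|V|^2\cdot\operatorname{Tr}\big(M_X(\Sigma+\epsilon)^{-1}\big)\Big]\le\frac{Cd^2}n.$$

For the last step, on $\{|X|^2\le2d\}$ use $\mathbb E_\xi|V|^2\le Cd$ and $\operatorname{Tr}(\Sigma(\Sigma+\epsilon)^{-1})\le md$. The complement contributes an exponentially small amount. By Lemma B.2 and duality, the fluctuation contributes at most $C\sqrt{\epsilon\log d}$ to the stated expectation. Recall that $\epsilon\le d^{-\delta}$.

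*Mean.* The population term is

$$q^{-1}\sum_g\mathbb E\big[a(Z)\omega_g(Z)\big(rf\,X^\top L_gZ+c\,\xi^\top L_gZ\big)\big].$$

The two quadratic forms have means $r\operatorname{Tr}(\Pi L)$ and $\sqrt\Delta\operatorname{Tr}(\Pi L)$, and variances at most $2\|L\|_{\mathrm F}^2$. Their coefficients are bounded, so replacing the forms by their means costs at most $C\|L\|/\sqrt d$. We then sum over $g$ using $\sum_g\omega_g=1$, and replace $a(Z)$ by $a_1$ using (B.2). The result is

$$a_1\big(r^2\mathbb Ef+c\sqrt\Delta\big)\langle\Pi,L\rangle+O\big(\|L\|/\sqrt d\big).$$

Since $\|L\|\le\epsilon^{-1/2}\|(L,w)\|_+$, this error contributes at most $C(d\epsilon)^{-1/2}\le Cd^{-1/4}$. □

### B.3 PROOF OF THEOREM 5.1

*Stability.* For a continuously differentiable path $f$, put $\mathcal V(f)=\|f(0)\|_-+\int_0^U\|\dot f\|_-\,du$. If $\dot D=-HD+f$ and $D(0)=0$, then

$$\sup_{u\le U}\|D(u)\|_+\le(1+\epsilon U)\,\mathcal V(f).\tag{B.5}$$

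To see this, let $\mathcal Q(u)=\int_0^ue^{-u'H}du'$. Integration by parts gives

$$D(u)=\mathcal Q(u)f(0)+\int_0^u\mathcal Q(u-u')\dot f(u')\,du',$$

and the spectral theorem gives $\|(H+\epsilon)\mathcal Q(u)\|\le1+\epsilon u$. The factor $1+\epsilon U=1+S/v$ is constant.

*Approximate trajectory.* With $\gamma$ from Lemma A.1, define

$$b(u)=\beta(s)-e^{-a_1^2u},\qquad c(u)=\sqrt\Delta\,b(u)-1/\sqrt\Delta,$$

$$\widetilde R=y+b\,\Pi z-\iota\gamma=\iota(b-\gamma)+c\,\Pi\xi,$$

$$\widetilde\vartheta(u)=\Big(-\frac{b(u)}{a_1}\Pi,\ \sqrt{\epsilon v}\,\mathcal B^{1/2}\int_0^u\widetilde R\,du'\Big).$$

Then $\widetilde\vartheta(0)=0$. The deterministic paths $b$, $c$ and $b-\gamma$ have bounded size and bounded total variation on $[0,U]$, the last in the supremum norm. Since $\gamma'=B(\beta-\gamma)$,

$$y-\mathcal A\widetilde\vartheta=\widetilde R+b\zeta-\chi,$$

where

$$\zeta=\Big(\frac{a(z)}{a_1}-1\Big)\Pi z,\qquad\chi(u)=\epsilon v\int_0^u\mathcal B\big(c\,\Pi\xi-e^{-a_1^2u'}\iota1\big)\,du'.$$

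By (B.2), $\|\zeta\|=O_{\mathbb P}(d^{-1/2})$. Bessel's inequality gives $\sum_g|\mathbb E_\xi[\omega_g\xi]|^2\le\sum_g\mathbb E_\xi\omega_g^2\le1$ for each sample. Hence

$$\|\mathcal B\Pi\xi\|^2\le\langle\Pi\xi,\mathcal B\Pi\xi\rangle\le1/q.$$

As $\mathbb E\|\iota1\|^2=r^2$, the total variation of $\chi$ is $O_{\mathbb P}(d^{-1/2}+\epsilon)$.

*Comparison with the flow.* Let $D=\mathcal A^*J-\widetilde\vartheta$. Observe that

$$r^2\mathbb E(b-\gamma)+c\sqrt\Delta=b-\beta=-e^{-a_1^2u}.$$

Together with (B.1), this gives $\dot D=-HD+f_1+f_2+f_3$, where

$$f_1=\mathcal A^*\big(b\zeta-\chi-(K-K_0)J\big),\qquad f_2=\big(\operatorname{err}(b-\gamma,c),0\big),\qquad f_3=\Big(\frac{\epsilon v\beta'(s)}{a_1}\Pi,0\Big).$$

The three terms are bounded as follows.

- The estimates above, (B.4), Lemma B.1 and $\int_0^U\|\dot J\|\,du\le C/\epsilon$ give $\mathcal V(f_1)=O_{\mathbb P}(d^{-\delta})$.
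- The map $\operatorname{err}$ is linear. Apply Lemma B.3 to the initial value and to the derivative of $(b-\gamma,c)$, and integrate. This gives $\mathcal V(f_2)=O_{\mathbb P}(d^{-\delta/2}\sqrt{\log d})$.
- Lemma A.1 and $\|(\Pi,0)\|_-\le\epsilon^{-1/2}$ give $\mathcal V(f_3)\le C\sqrt\epsilon$.

By (B.5) and Lemma B.2, uniformly on $[0,U]$,

$$\big\|\Psi_{\rm te}\big(\Psi^*J+b\,\Pi/a_1\big)\big\|=O_{\mathbb P}(d^{-\delta/2}\log d).$$

Lemma B.1 gives $\|\widehat s-\Psi_{\rm te}\Psi^*J\|=O_{\mathbb P}(d^{-\delta})$, and (B.2) gives $\|\Psi_{\rm te}\Pi/a_1-\Pi Z\|=O(d^{-1/2})$. Hence $\|\widehat s+b\,\Pi Z\|=o_{\mathbb P}(1)$ in $\mathcal H_{\rm te}$, uniformly on $[0,U]$. This proves (7).

*Crossing times.* Take $S=m$. By Lemma A.2 and (A.3), $s_{\rm base}\le s_\omega\le m\log2$. Put $\tau_0=\log(1/\rho)/(2\Delta a_1^2)$. For bounded $\tau$ we have $s\to0$, so $\beta(s)\to1$ by (A.2). Thus (7) gives $\tau_{\rm gen}\to\tau_0$ in probability.

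Fix a small $\eta>0$ and put $\eta'=r^2e^{-m}\eta/m$. If $\tau\ge3\tau_0/2$ and $s\le s_\omega-\eta$, then (A.2) gives

$$|b-1|\le\max\{\rho-\eta',\rho^{3/2}\}<\rho.$$

At $s=s_\omega+\eta$, it gives $b-1\ge\rho+\eta'-o(1)$. With probability tending to one, $\tau_{\rm mem}$ therefore corresponds to a value of $s$ within $\eta$ of $s_\omega$. Dividing by the same estimates for the base model completes the proof. □

## C LOWER BOUNDS FOR FRAMES

**Lemma C.1** (Fractional-moment bound). *Let $\omega$ be a frame, let $k\ge2$ be real, and put $Q=(k-\Delta)/(k-1)$. Then*

$$\Gamma(\omega)\ge(\rho/2)^{2k}\,m^{1-k}\,\big(\mathbb E\,\omega_e(Z)^{2Q/k}\big)^{-k/Q}.$$

*Proof.* Take $\alpha$ from Lemma A.3(1), and put $f=T\alpha$ and $\nu=2/k\le1$. Hölder's inequality gives

$$\mathbb E|f|\le(\mathbb E|f|^\nu)^{1/(2-\nu)}(\mathbb Ef^2)^{(1-\nu)/(2-\nu)}.$$

Since $\mathbb E|f|\ge\rho/2$ and $\mathbb Ef^2\le1$, we get $\mathbb E|f|^{2/k}\ge(\rho/2)^2$.

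The map $x\mapsto x^{2/k}$ is subadditive, and $(k-1)(Q-1)=r^2$. Applying (1) with $P=k$, and then Hölder's inequality to the sum over $g$, gives

$$\begin{aligned}\mathbb E|f|^{2/k}&\le\sum_g\mathbb E\big[|\alpha_g(X)|^{2/k}\omega_g(Z)^{2/k}\big]\\&\le\big(\mathbb E\omega_e^{2Q/k}\big)^{1/Q}\sum_g(\mathbb E\alpha_g^2)^{1/k}\\&\le\big(\mathbb E\omega_e^{2Q/k}\big)^{1/Q}m^{1-1/k}s_\omega^{1/k}.\end{aligned}$$

Raise this to the power $k$ and use $\Gamma\ge s_\omega$, which follows from (A.3). □

### C.1 THE INEQUALITIES IN THEOREM 5.3

The upper bound and its equality for full averaging are Lemma A.2 and (A.3).

Apply (1) to $\pi_g(X)$ and $\omega_g(Z)$, with $P=2$ and $Q=1+r^2$. Since $\mathbb E[\pi_g\omega_g]=\mathbb E\pi_g^2$ and $\mathbb E\omega_g^Q\le1/m$, we obtain $\mathbb E\pi_g^2\le m^{-2/(1+r^2)}$. Therefore

$$\mathbb E\Lambda\le m^{1-2/(1+r^2)}=m^{-\tanh t},$$

and Lemma A.2 gives $\Gamma\ge m^{\tanh t}$.

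The roots of $k^2-3k+2\Delta=0$ are $\kappa\in(0,1)$ and $k_*=3-\kappa\in(2,3)$. For $k=k_*$, this equation says exactly that $2Q=k$. The moment in Lemma C.1 is then $\mathbb E\omega_e=1/m$, whatever the frame. Hence

$$\Gamma\ge(\rho/2)^{2k_*}m^{3-k_*}\ge(\rho/2)^6m^\kappa.\qquad\square$$

### C.2 THE LOWER BOUND IN THEOREM 5.5

For an $N$-view frame, $\omega_e=1/N$ with probability $N/m$. Lemma C.1 becomes

$$\Gamma\ge(\rho/2)^{2k}\,m^{1-k}N^2(m/N)^{k/Q}.$$

Put $w=k-\Delta\ge1+r^2$, so that $k/Q=k-r^2-r^2\Delta/w$. For fixed $k$ and $N=\lfloor m^\theta\rfloor$, the bound is $m^{E(\theta,w)+o(1)}$, where

$$E(\theta,w)=\Delta+(1+2r^2)\theta-\theta w-\frac{(1-\theta)r^2\Delta}w.\tag{C.1}$$

For $\theta>0$, the maximum over $w\ge1+r^2$ is attained at

$$w=\max\Big\{1+r^2,\ r\sqrt{\Delta(1-\theta)/\theta}\Big\}.$$

The second entry attains this maximum exactly when $\theta\le\theta_c$. Substitution gives the two cases of (8). For $\theta=0$, let $w\to\infty$ after $m\to\infty$. □

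## D MATCHING CONSTRUCTIONS

### D.1 THE TOP-$N$ FRAME

*Proof of the upper bound in Theorem 5.5.* The case $\theta=1$ is (A.3). For $\theta<1$, we construct a correction $\alpha$ and apply Lemma A.3(2).

Write $X_g=(gX)_1$ and $Z_g=(gZ)_1$. The action is free, so these are $m$ independent standard Gaussian pairs, each with correlation $r$. All estimates below are therefore independent of $d$ and of the group structure. Put $\ell=\sqrt{2\log m}$, and let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and upper tail. The letters $\ell,a,b,c$ are local to this proof.

*One view.* Let $\theta=0$. Fix $0<a<r$ and take $\alpha_g=\mathbf 1\{X_g\ge a\ell\}$. Given $Z$, the value of $X_g$ at the selected view is Gaussian with mean $r\max_gZ_g$ and variance $\Delta$. Since $\max_gZ_g/\ell\to1$ in probability, the indicator $T\alpha$ tends to $1$ in $L^2$. Also $\|\alpha\|^2\le m^{1-a^2}$. Letting $a\uparrow r$ gives the exponent $\Delta$.

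*Parameters for many views.* Let $0<\theta<1$ and $b=\sqrt{1-\theta}$. Fix

$$0<c<c_*=\min\Big\{\sqrt\theta,\ \frac{r\sqrt\Delta\,b}{1+r^2}\Big\},\qquad a=rb+\sqrt\Delta\,c.$$

Then $b-ra=\sqrt\Delta(\sqrt\Delta\,b-rc)>0$, and

$$a^2+(b-ra)^2/\Delta=b^2+c^2.\tag{D.1}$$

*Locating the selected views.* Define $y_0$ by $\bar\Phi(y_0)=N/m$, so that $y_0=(b+o(1))\ell$. Put $y_\pm=y_0\pm\ell^{-2}$. We use the standard bounds

$$x\le\varphi(x)/\bar\Phi(x)\le x+1\qquad(x\ge0).\tag{D.2}$$

For large $m$, they give $m\bar\Phi(y_+)\le Ne^{-b/(2\ell)}$ and $m\bar\Phi(y_-)\ge Ne^{b/(2\ell)}$. By the binomial Chernoff bound, there is $c'>0$ such that, except with probability $2e^{-c'N/\ell^2}$,

$$\{g:Z_g\ge y_+\}\subseteq\{g:\omega_g(Z)>0\}\subseteq\{g:Z_g\ge y_-\}.\tag{D.3}$$

*The correction.* Let $I=[a\ell,a\ell+1]$. The counts $V_\pm=\#\{g:X_g\in I,\ Z_g\ge y_\pm\}$ are binomial with means

$$\mu_\pm=m\int_I\varphi(x)\,\bar\Phi\Big(\frac{y_\pm-rx}{\sqrt\Delta}\Big)\,dx.$$

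By (D.2), $\mu_-/\mu_+=1+O(1/\ell)$. By (D.1),

$$\mu_+=m^{1-b^2-c^2+o(1)}=m^{\theta-c^2+o(1)}\to\infty.$$

Since $\operatorname{Var}V_\pm\le\mu_\pm$, both $V_+/\mu_+$ and $V_-/\mu_+$ tend to $1$ in $L^2$. Define

$$\alpha_g=\frac N{\mu_+}\mathbf 1\{X_g\in I\}.$$

On the event (D.3), $V_+/\mu_+\le T\alpha\le V_-/\mu_+$. For large $m$ we always have $|T\alpha-1|\le N$, and $N^2e^{-c'N/\ell^2}\to0$. Hence $\|1-T\alpha\|\to0$. Moreover,

$$\|\alpha\|^2=m\,(N/\mu_+)^2\,\mathbb P(X_e\in I)=m^{1-a^2+2c^2+o(1)}.$$

Apply Lemma A.3(2) and let $c\uparrow c_*$. If $\theta\le\theta_c$, then $c_*=\sqrt\theta$ and the exponent tends to

$$\Delta+(1+2r^2)\theta-2r\sqrt{\Delta\theta(1-\theta)}.$$

Otherwise $a\to2rb/(1+r^2)$ and the exponent tends to

$$1-\frac{2r^2(1-\theta)}{1+r^2}=\theta+(1-\theta)\tanh t.$$

Both agree with (8). □

*Proof of Corollary 5.6.* Canonicalizations are the case $\theta=0$. For $w_*=k_*-\Delta$, the relation $2Q=k_*$ makes the bound in Appendix C.2 independent of $N$. So $E(\theta,w_*)=\kappa$ for every $\theta$. At $\theta=\theta_*$, the maximizer of (C.1) is exactly $w_*$, and hence $\kappa(\theta_*)=\kappa$. Theorems 5.3 and 5.5 now give the infimum over all frames.

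For smooth frames, convolve the top-$N$ weights with a centered isotropic Gaussian. This preserves (2), nonnegativity and the sum of the weights. As the variance tends to zero, the weights converge wherever there is no tie. The correction $\alpha$ above is bounded. By bounded convergence, for each large $m$ some smooth frame still satisfies $\|1-T\alpha\|\le1/4$, and Lemma A.3(2) gives the same bound. □

### D.2 A CANONICALIZATION WITH THE FULL GAIN

*Proof of the last statement of Theorem 5.3.* Let $d\ge2m$, and let $\mathsf c(z)$ be the view selected by the top-one frame. It depends only on the first regular block, and $\mathsf c(hz)=\mathsf c(z)h^{-1}$ almost everywhere. Let $\eta(z)$ be the sum of the coordinates in the second block, which is invariant under $G$. Enumerate $G=\{g_0,\dots,g_{m-1}\}$ and select the view

$$\mathsf c_d(z)=g_{j(z)}\,\mathsf c(z),\qquad j(z)=\lfloor d\,\eta(z)\rfloor\bmod m.$$

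Then $\mathsf c_d(hz)=\mathsf c_d(z)h^{-1}$ almost everywhere, so this is a canonicalization.

Given $X$, the variable $\eta(Z)$ is Gaussian with variance $m\Delta$ and is independent of $\mathsf c(Z)$. Shifting it by $1/d$ permutes the values of $j$ cyclically and changes its law by $O(1/d)$ in total variation. Hence, for fixed $G$, we have $\pi_g(X)=1/m+O(1/d)$ uniformly in $X$. By (A.1), $\mathbb E\Lambda\to1/m$. Lemma A.2 now gives $\Gamma\to m$. □
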